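# Noise Addition for Private Selection: High-Confidence Lower Bounds via Multiparty Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinke (2025) asked whether private selection needs the exponential mechanism, or whether adding noise to adaptively chosen low-sensitivity queries is enough. Leeman and Manurangsi (2026) showed that Gaussian noise nearly matches its expected error. We prove that noise addition cannot match its high-probability guarantee. For $K$ candidates, failure probability $\beta$ and a constant privacy budget, the exponential mechanism has error $O(\log K+\log(1/\beta))$. Up to powers of $\log\log(1/\beta)$, we show that every composition of Gaussian mechanisms has error $\Omega(\log K\cdot\sqrt{\log(1/\beta)})$, and every composition of Laplace mechanisms has error $\Omega(\log K\cdot\log(1/\beta))$. At $\beta=1/K$ the optimal errors are therefore $(\log K)^{3/2-o(1)}$ and $(\log K)^{2-o(1)}$, and Steinke's binary tree algorithm attains both exponents. The bounds hold for counting losses and the usual notion of neighbouring datasets. They allow arbitrary nonlinear, vector-valued queries and unlimited adaptivity. The proof turns any algorithm that fails too rarely into a number-on-the-forehead protocol for set disjointness.

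## 1. Introduction

Many differentially private algorithms are built from two tools. The first adds Laplace or Gaussian noise to a statistic that changes little when one record changes (Dwork et al., 2006). The second is the exponential mechanism (McSherry and Talwar, 2007), which selects a nearly best element from $K$ candidates. With privacy parameter $\varepsilon$, its error is at most
$$
\frac{2}{\varepsilon}\Big(\log K+\log\frac1\beta\Big) \tag{1}
$$
with probability at least $1-\beta$. Because the two terms are added, lowering the failure probability from a constant to $1/K$ costs only a constant factor. The sample complexity of privately learning a finite hypothesis class inherits this property (Kasiviswanathan et al., 2011).

Steinke (2025) asked whether the first tool can replace the second. In his model an algorithm may ask any sequence of sensitivity-one queries, receives noisy answers, and pays for them by composition. He gave a binary tree algorithm with expected error $O(\log^{3/2}K)$ under Gaussian noise. Under Laplace noise it has error $O(\log^2K)$.

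Leeman and Manurangsi (2026) reduced the expected error under Gaussian noise to $O(\log K\,(\log\log K)^{11})$. Their high-probability bound, however, multiplies $\log K$ by $\log(1/\beta)$, and for $\beta$ below about $1/K$ their algorithm reverts to the binary tree. They also raised the problem of improving on the tree under Laplace noise. These results leave open whether either kind of noise can deliver (1), and hence whether it can implement the exponential mechanism at a comparable budget.

Existing lower bounds do not answer this question. Those that apply to all private algorithms (Bafna and Ullman, 2017; Steinke and Ullman, 2017) cannot exceed (1). Selection has also been studied under restricted access to the data, including local privacy (Ullman, 2018), pan-privacy and shuffling (Cheu and Ullman, 2021), and federated interfaces (Asi et al., 2026). A low-sensitivity query is much less restricted, since it may compute on the whole dataset and may solve the selection problem internally. We know of no published lower bound that separates such queries from the exponential mechanism.

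### 1.1. Our Contributions

We answer the question in the negative and determine the cost of high confidence.

- We prove that, up to powers of $\log\log(1/\beta)$, confidence $1-\beta$ multiplies the error $\log K$ by $\sqrt{\log(1/\beta)}$ under Gaussian noise and by $\log(1/\beta)$ under Laplace noise (Theorem 2). At $\beta=1/K$, the binary tree is optimal for both kinds of noise up to powers of $\log\log K$.
- We deduce that implementing the exponential mechanism exactly, or within total variation distance $1/K$, inflates the privacy parameter by $(\log K)^{1/2-o(1)}$ under Gaussian noise and by $(\log K)^{1-o(1)}$ under Laplace noise (Corollary 1). The same factors appear in the sample complexity of proper learning at confidence $1-1/K$ (Corollary 2).

Our results concern the tail of the error. They do not address the remaining $\log\log K$ factors in the expected error, which is the criterion in Steinke's formal problem statement.

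The main new step shows that an algorithm with very small failure probability still works when each query is replaced by a sum of terms, each of which ignores one of a few chosen rows. This allows us to apply the multiparty disjointness bound of Sherstov (2014). Links between privacy and two-party communication go back to McGregor et al. (2010). In our setting the data are held centrally, and the parties appear only in the proof. The reduction uses four familiar devices: blockwise rejection sampling (Barak et al., 2013), isolation (Valiant and Vazirani, 1986), recovery of column counts from the players' views (Babai et al., 2003), and random embedding of disjointness into a search problem (Raz and Wigderson, 1992).

Section 2 defines the model. Section 3 states the results and outlines the argument, Section 4 proves the main lower bound, and Section 5 discusses what remains open. The appendices contain the deferred proofs.

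*Notation.* We write $[n]=\{1,\dots,n\}$, $L=\log K$ and $B=\log(1/\beta)$, with natural logarithms unless a base is shown. The all-ones vector is $\mathbf 1$. Kullback–Leibler divergence and total variation distance are denoted by $\mathrm{KL}$ and $\mathrm{TV}$. Constants are absolute unless stated otherwise.

## 2. Setup

### 2.1. Private Selection and Noise-Addition Algorithms

A dataset is a tuple $x\in\mathcal X^n$ of rows, and two datasets are neighbours if they differ in one row. A selection problem is given by a public loss $\ell(x,y)$, $y\in[K]$, that changes by at most one between neighbours. The error of an output $Y$ is $\ell(x,Y)-\min_y\ell(x,y)$. The exponential mechanism outputs $y$ with probability proportional to $\exp(-\varepsilon\ell(x,y)/2)$.

We treat Laplace noise ($p=1$) and Gaussian noise ($p=2$) together. A *noise-addition algorithm of type $p$ with budget $\mu$* first draws a random seed, independently of the data. At step $t$ it uses the seed and the earlier answers to choose a precision $w_t>0$ and a query $q_t:\mathcal X^n\to\mathbb R^{d_t}$ satisfying
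$$
\|q_t(x)-q_t(x')\|_p\le1\qquad\text{for all neighbours }x,x'. \tag{2}
$$
It receives
$$
A_t=q_t(x)+Z_t/w_t,
$$
where $Z_t$ is fresh noise with density proportional to $\exp(-\|z\|_p^p/p)$. For every seed and every sequence of answers we require
$$
\sum_t w_t^p\le\mu^p. \tag{3}
$$
The *transcript* consists of the seed and the answers, and the output $Y$ is a function of it. All choices are measurable. The number of steps has a finite bound, but neither this bound nor the dimensions $d_t$ enter our results.

For $p=1$ such an algorithm is $\mu$-differentially private (Rogers et al., 2016). For $p=2$ it satisfies zero-concentrated differential privacy with parameter $\rho=\mu^2/2$ (Bun and Steinke, 2016; Whitehouse et al., 2023). The exponential mechanism with $\varepsilon=\mu$ meets both guarantees. The models of Steinke (2025) and Leeman and Manurangsi (2026) are special cases with $d_t=1$.

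We will also run an algorithm on answers that come from no dataset. An *answer rule* $\varphi$ assigns to each query $q$ a vector $\varphi(q)$ of the same dimension. Let $\mathsf P[\varphi]$ be the law of the transcript when $A_t=\varphi(q_t)+Z_t/w_t$. The true law on $x$, written $P_x$, corresponds to $\varphi(q)=q(x)$.

**Lemma 2.1.** *For answer rules $\varphi,\varphi'$, put $\Delta_t=\varphi(q_t)-\varphi'(q_t)$. Then*
$$
\mathrm{KL}\big(\mathsf P[\varphi]\,\|\,\mathsf P[\varphi']\big)\le \mathbb E_{\mathsf P[\varphi]}\sum_t\min\Big\{w_t^p\|\Delta_t\|_p^p,\ \tfrac12w_t^2\|\Delta_t\|_2^2\Big\}.
$$

*Proof.* Shifting a standard Gaussian variable by $u$ gives divergence $u^2/2$. Shifting a standard Laplace variable gives $|u|+e^{-|u|}-1\le\min\{|u|,u^2/2\}$. Sum over coordinates and apply the chain rule. ∎

For either value of $p$, (2) also holds in the Euclidean norm, and (3) implies $\sum_tw_t^2\le\mu^2$.

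### 2.2. Counting Losses and the Communication Framework

All our lower bounds use $\mathcal X=\{0,1\}^K$ and the *counting loss*
$$
\ell(x,y)=\#\{i\in[n]:x_{iy}=0\}. \tag{4}
$$
Thus a dataset is a binary matrix, and we seek a column with few zeros. We call $x$ *realisable* if it has an all-ones column. The error of $Y$ is then $\ell(x,Y)$.

In the number-on-the-forehead (NOF) model of Chandra et al. (1983), the input is a binary matrix with $r$ rows. There are $r$ players, and player $j$ sees every row except row $j$. The players share public randomness and broadcast bits. The cost of a protocol is the largest number of bits that it can broadcast. We use the following published result.

**Fact 2.2** (Sherstov, 2014). *There is $c_0>0$ such that, for all $r\ge2$ and $N\ge1$, any randomised NOF protocol that decides whether an $r\times N$ binary matrix has an all-ones column, with error probability at most $1/3$ on every input, has cost at least $c_0\sqrt N/(r2^r)$.*

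## 3. Confidence Bounds and Separation from the Exponential Mechanism

### 3.1. Overview

Section 3.2 records what known algorithms achieve at confidence $1-\beta$. Section 3.3 shows that a fixed budget forces a failure probability that does not decrease with the size of the problem. Section 3.4 converts this into a lower bound on the error. Table 1 gives the resulting picture at $\beta=1/K$.

*Table 1. Error at failure probability $1/K$, up to constants and a common factor $1/\mu$, for $\mu\le1$.*

| | Gaussian noise | Laplace noise |
|---|---|---|
| Exponential mechanism at the same privacy level | $L$ | $L$ |
| Binary tree (Steinke, 2025) | $L^{3/2}$ | $L^2$ |
| Lower bound (Theorem 2) | $(L/\log L)^{3/2}$ | $(L/\log L)^2$ |

### 3.2. High-Probability Bounds from Known Algorithms

**Proposition 1.** *Let $K\ge16$. Every selection problem admits noise-addition algorithms with budget $\mu$ whose error is, with probability at least $1-\beta$:*

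1. *$O(LB^{1/p}/\mu)$, if $p\in\{1,2\}$ and $\beta\le1/K$;*
2. *$O(L\sqrt B\,(\log L)^{11}/\mu)$, if $p=2$ and $1/K\le\beta\le1/2$.*

The first bound is achieved by the binary tree, and the second by repeating the algorithm of Leeman and Manurangsi (2026). Appendix A gives the short calculations.

### 3.3. The Failure Probability at a Fixed Budget

**Theorem 1** (Failure Probability). *There are integers $C_1,r_0$ with the following property. Let $p\in\{1,2\}$, let $r\ge r_0$ be an integer, and suppose that*
$$
n\ge2^{12}r,\qquad K\ge2^{C_1rn},\qquad \mu\le2^r.
$$
*For the loss (4) and every noise-addition algorithm of type $p$ with budget $\mu$, some realisable $x\in\mathcal X^n$ satisfies*
$$
P_x\big(\ell(x,Y)>n/4\big)>\exp\big(-2^{12}r\mu^p-4\big).
$$

Section 4 contains the proof. For a fixed budget we may fix $r$, so the right-hand side stays bounded away from zero as $n$ grows. By contrast, if $K=2^{C_1rn}$ and $\mu\ge16C_1r$, then (1) shows that the exponential mechanism with $\varepsilon=\mu$ fails with probability at most $e^{-\mu n/16}$.

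### 3.4. The Error at a Given Confidence

**Theorem 2** (Error Lower Bound). *There are constants $c,C>0$ with the following property. Let $p\in\{1,2\}$ and suppose that*
$$
B\ge C,\qquad \min\{n,L\}\ge C(\log B)^2,\qquad \mu^p\le \frac{B}{C\log B}. \tag{5}
$$
*For the loss (4) and every noise-addition algorithm of type $p$ with budget $\mu$, there is a realisable $x\in\mathcal X^n$ on which, with probability greater than $\beta$, the error exceeds*
$$
c\,\min\Big\{n,\ \frac{L\,B^{1/p}}{\mu\,(\log B)^{1+1/p}}\Big\}. \tag{6}
$$

For example, (5) holds when $\beta=1/K$, $\mu\le1$, $n\ge L$ and $K$ is large. The minimum with $n$ is necessary because the loss never exceeds $n$.

*Proof of Theorem 2.* Set
$$
r=\lceil\log_2B\rceil,\qquad \mu_*=\Big(\frac{B}{2^{13}r}\Big)^{1/p},\qquad n_*=\Big\lfloor\frac{\log_2K}{C_1r}\Big\rfloor, \tag{7}
$$
and $n_0=\min\{n,n_*\}$. For large $C$, (5) gives $r\ge r_0$, $n_0\ge2^{12}r$, $\mu\le\mu_*\le2^r$ and $2^{12}r\mu_*^p+4\le B$.

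Let $D=\min\{\lfloor\mu_*/\mu\rfloor,\lfloor n/n_0\rfloor\}\ge1$. Given a dataset with $n_0$ rows, repeat each row $D$ times, pad to $n$ rows with copies of $\mathbf 1$, and run the algorithm. Each query has sensitivity at most $D$ as a function of the original rows. Dividing it by $D$ and multiplying its precision by $D$ gives an equivalent query that satisfies (2). We have therefore built an algorithm on $n_0$ rows with budget $D\mu\le\mu_*$.

By Theorem 1, on some realisable input its loss exceeds $n_0/4$ with probability greater than $e^{-B}=\beta$. On that event, the loss on the enlarged dataset exceeds $n_0D/4$. Finally, $n_0D\ge\frac12\min\{n,n_*\mu_*/\mu\}$, and substituting (7) gives (6). ∎

Theorem 2 limits how closely noise addition can imitate the exponential mechanism.

**Corollary 1.** *There are $c',C'>0$ such that the following holds. Let $\varepsilon\le1$, $C'\le B\le L$ and $n\ge C'L/\varepsilon$. Suppose that, on every dataset, the output of a noise-addition algorithm of type $p$ is within total variation distance $\beta$ of the exponential mechanism with parameter $\varepsilon$ for the loss (4). Then its budget satisfies*
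$$
\mu\ge c'\,\varepsilon\,\frac{B^{1/p}}{(\log B)^{1+1/p}}.
$$

*Proof.* By (1), the error is at most $4L/\varepsilon$ with probability at least $1-2\beta$. Consider Theorem 2 with $2\beta$ in place of $\beta$. The first two conditions in (5) hold for large $C'$. If the third fails, the claim follows from $\varepsilon\le1$. Otherwise (6) is less than $4L/\varepsilon$. Since $cn\ge4L/\varepsilon$ for large $C'$, the second term attains the minimum in (6), and rearranging gives the claim. ∎

The separation persists for independent samples. Consider the hypotheses $h_y(z)=z_y$, $y\in[K]$, on $\{0,1\}^K$. For $\varepsilon=\mu\le1$, the exponential mechanism learns this class to error $1/4$ with confidence $1-1/K$ from $O(L/\mu)$ examples (Kasiviswanathan et al., 2011).

**Corollary 2.** *Let $\mu\le1$ and let $K$ be sufficiently large. Suppose that a noise-addition algorithm of type $p$ with budget $\mu$, given $n$ independent examples from any distribution labelled by some $h_y$, returns $Y$ such that $h_Y$ has error at most $1/4$ with probability at least $1-1/K$. Then*
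$$
n=\Omega\big(\mu^{-1}(L/\log L)^{1+1/p}\big).
$$

*Proof.* Use (7) with $B=\log(K/2)$. Given a realisable $x$ with $n_*$ rows, draw $n$ independent uniform indices from $[n_*]$ and give the learner the corresponding rows, all labelled $1$. The error of $h_y$ under this distribution is $\ell(x,y)/n_*$.

The number of times $W$ that a given index is drawn satisfies $\mathbb Ee^W\le e^{2n/n_*}$. Hence, with probability at least $1/2$, no index is drawn more than $D=2n/n_*+\log(2n_*)$ times. Draw the indices conditionally on this event. This gives an algorithm on $x$ with budget $D\mu$ whose loss exceeds $n_*/4$ with probability at most $2/K=e^{-B}$.

Theorem 1 forces $D\mu>\mu_*$. For large $K$ we have $\log(2n_*)\le\mu_*/2$, and so $n\ge n_*\mu_*/(4\mu)$. ∎

*Remark 1.* The lower bounds also hold, with different constants, when neighbours are defined by adding or removing a row. A query of sensitivity one under that definition has sensitivity at most two under ours.

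### 3.5. Overview of the Proof of Theorem 1

We assume that an algorithm fails more rarely than the theorem allows and derive a contradiction in five steps.

Step 1 replaces every answer by its average over random erasures of about $256r$ rows. This changes the transcript law by only $O(r\mu^p)$ in KL divergence, relative to a suitable partly erased dataset. An algorithm with the assumed failure probability therefore still succeeds on the averaged answers. High confidence is used only here.

Step 2 shows that an averaged query has an exponentially small mixed difference across $r$ random rows. We can remove this difference with almost no effect on the transcript. What remains is a sum of terms, each of which ignores one of the $r$ rows.

Step 3 uses this form to simulate the algorithm by an NOF protocol of cost $2^{O(r)}$. The protocol finds a column in which all $r$ rows have a one. Step 4 shows that no protocol of this cost can do so when the rows are sparse and random, however many columns there are. Step 5 fixes the constants.

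## 4. Proof of Theorem 1

Put $k=256r$ and $\lambda=k/n\le1/16$. Suppose, for a contradiction, that
$$
P_x\big(\ell(x,Y)>n/4\big)\le\exp(-16k\mu^p-4)\qquad\text{for every realisable }x. \tag{8}
$$

For $U\subseteq[n]$, let $x^U$ be obtained from $x$ by replacing the rows in $U$ by $\mathbf 1$. Let $S\subseteq[n]$ contain each index independently with probability $\lambda$. For a query $q$ and a set $R\subseteq[n]$, define
$$
\bar q(x)=\mathbb E_S\,q(x^S),\qquad \nabla_R\bar q(x)=\sum_{U\subseteq R}(-1)^{|U|}\,\bar q(x^U).
$$
The averaged query $\bar q$ also satisfies (2). The next lemma is proved in Appendix B.1.

**Lemma 4.1.** *Let $R$ be a uniformly random $r$-element subset of $[n]$. For every $x$ and every $q$ satisfying (2),*
$$
\mathbb E_S\|q(x^S)-\bar q(x)\|_p^p\le2k, \tag{9}
$$
$$
\mathbb E_R\|\nabla_R\bar q(x)\|_2^2\le256^{-(r-1)}. \tag{10}
$$

These bounds hold for each dataset and each query separately, so they apply to adaptively chosen queries whenever $S$ and $R$ are independent of the transcript.

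### 4.1. Step 1: Averaging the Answers

Let $Q_x$ be the transcript law for the answer rule $q\mapsto\bar q(x)$. This law does not depend on the realised set $S$. Lemma 2.1, (9) and (3) therefore give
$$
\mathbb E_S\,\mathrm{KL}(Q_x\|P_{x^S})\le\mathbb E_{Q_x}\sum_tw_t^p\,\mathbb E_S\|\bar q_t(x)-q_t(x^S)\|_p^p\le2k\mu^p.
$$
By Markov's inequality, the divergence exceeds $4k\mu^p$ with probability at most $1/2$, and $|S|>n/4$ with probability at most $1/4$. Fix a set $S$ for which neither happens.

Let $x$ be realisable and put $F=\{\ell(x,Y)>n/2\}$. The dataset $x^S$ is realisable too, and $\ell(x^S,y)\ge\ell(x,y)-n/4$ for every $y$. Thus (8) bounds $P_{x^S}(F)$. Data processing for the indicator of $F$ gives $\mathrm{KL}(Q\|P)\ge Q(F)\log(1/P(F))-\log2$, and hence
$$
Q_x(F)\le\frac{4k\mu^p+\log2}{16k\mu^p+4}\le\frac14. \tag{11}
$$

Now let $X$ have independent Bernoulli($\delta$) entries. In Step 5 we choose $\delta$ so that
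$$
K\ge3\delta^{-n}. \tag{12}
$$
Then $X$ is realisable with probability at least $1-e^{-3}$. If the transcript is drawn from $Q_X$, (11) shows that $\ell(X,Y)\le n/2$ with probability at least $1/2$.

Draw a uniform $r$-element set $R$, independently of $X$ and the transcript, and let
$$
G=\{X_{iY}=1\text{ for all }i\in R\}.
$$
A column with at least $n/2$ ones is all ones on $R$ with probability at least $((n/2-r)/n)^r\ge4^{-r}$. Therefore
$$
\mathbb E_{X,R}\,Q_X(G)\ge\tfrac12\,4^{-r}. \tag{13}
$$

### 4.2. Step 2: Removing the Interaction of $r$ Rows

Let $Q_{x,R}$ be the transcript law for the answer rule
$$
\varphi_{x,R}(q)=\bar q(x)-\nabla_R\bar q(x)=\sum_{\emptyset\ne U\subseteq R}(-1)^{|U|+1}\bar q(x^U).
$$
Since $Q_x$ does not depend on $R$, Lemma 2.1 and (10) give
$$
\mathbb E_R\,\mathrm{KL}(Q_x\|Q_{x,R})\le\tfrac12\,\mathbb E_{Q_x}\sum_tw_t^2\,\mathbb E_R\|\nabla_R\bar q_t(x)\|_2^2\le\tfrac12\mu^2\,256^{-(r-1)}.
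$$
By the inequalities of Pinsker and Jensen, together with $\mu\le2^r$,
$$
\mathbb E_R\,\mathrm{TV}(Q_x,Q_{x,R})\le\tfrac12\mu\,16^{-(r-1)}\le2^{3-3r}\le\tfrac14\,4^{-r}\qquad(r\ge5).
$$
Combining this with (13), we obtain $\mathbb E_{X,R}\,Q_{X,R}(G)\ge4^{-r}/4$.

Fix $R$ and the rows outside $R$ so that the conditional probability of $G$ is at least $4^{-r}/4$, and relabel $R$ as $[r]$. The rows in $R$ form an $r\times K$ matrix $z$ with independent Bernoulli($\delta$) entries. Write $x$ for the full dataset determined by $z$.

Because $\sum_{\emptyset\ne U\subseteq R}(-1)^{|U|+1}=1$, the answer rule can be written as
$$
\varphi_z(q)=g_0(q)+\sum_{j=1}^rg_j(q;z), \tag{14}
$$
where
$$
g_0(q)=\bar q(x^R),\qquad g_j(q;z)=\sum_{U\subseteq R:\ \min U=j}(-1)^{|U|+1}\big(\bar q(x^U)-\bar q(x^R)\big).
$$
The term $g_0$ does not depend on $z$. The term $g_j$ does not depend on row $j$, which is erased in every summand. Moreover, $\|g_j(q;z)\|_p\le r2^{r-1}\le4^r$.

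### 4.3. Step 3: Simulation by a Communication Protocol

Player $j$ can compute $g_j$ for any query. The players cannot afford to announce these values, since the number and dimension of the queries are unrestricted. The next lemma, proved in Appendix B.2, shows that the privacy budget limits how much they need to communicate.

**Lemma 4.2.** *There is an integer $b\ge2$ with the following property. Let $r\ge2$, and consider a noise-addition algorithm of type $p$ with budget $\mu\le2^r$. Suppose that the answer rules $\varphi_z$ have the form (14), where $g_0$ does not depend on $z$, $g_j$ does not depend on row $j$, and $\|g_j(q;z)\|_p\le4^r$ for $j\in[r]$. Then an NOF protocol of cost at most $2^{br}$ produces a transcript, known to all players, whose law is within total variation distance $4^{-r}/8$ of $\mathsf P[\varphi_z]$ for every $z$.*

The output $Y$ is a function of the transcript. Steps 2 and 3 thus give a protocol of cost at most $2^{br}$ that finds an all-ones column of $z$ with probability at least $4^{-r}/8$.

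### 4.4. Step 4: Hardness of Finding an All-Ones Column

Fact 2.2 concerns a worst-case decision problem, whereas our matrix is random and typically has many all-ones columns. The following lemma, proved in Appendix B.3, supplies the required search bound.

**Lemma 4.3.** *Fix an integer $b\ge2$, and let $r$ be sufficiently large in terms of $b$. Put*
$$
N=2^{(2b+10)r},\qquad\delta=\frac1{4N+1},
$$
*and let $K\ge\delta^{-2r}$. On an $r\times K$ matrix with independent Bernoulli($\delta$) entries, every NOF protocol of cost at most $2^{br}$ finds an all-ones column with probability less than $4^{-r}/8$.*

### 4.5. Step 5: Choice of Constants

Take $b$ from Lemma 4.2 and $\delta$ from Lemma 4.3. This order of choice is possible because $b$ does not depend on $\delta$ or $K$. Let $r_0\ge5$ be large enough for Lemma 4.3, and put $C_1=2b+12$.

Since $\delta^{-1}\le2^{(2b+11)r}$, the hypothesis on $K$ gives
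$$
K\ge2^{C_1rn}\ge2^{rn}\delta^{-n}.
$$
This implies (12) and, as $n\ge2r$, also $K\ge\delta^{-2r}$. The protocol from Step 3 now contradicts Lemma 4.3. Hence (8) is false, which proves Theorem 1. ∎

## 5. Conclusion and Discussion

Composing Gaussian or Laplace mechanisms cannot reproduce the high-probability guarantee of the exponential mechanism. At failure probability $1/K$ the optimal exponents of $\log K$ are $3/2$ and $2$, even for realisable datasets with a counting loss. The obstruction is that, with small but non-negligible probability, the noise hides the interactions among rows that an algorithm needs in order to find a good column.

The result concerns algorithms that pay for every noisy answer through (3). Report-noisy-max and the sparse vector technique also add noise, but they conceal the noisy values and have separate privacy analyses. Theorem 2 shows that a saving of this kind cannot be recovered from composition by designing better queries.

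Two quantitative questions are not resolved here. Our lower bound loses a factor $(\log\log(1/\beta))^{1+1/p}$, which comes from the number of players and the sparsity of the rows. Also, under Laplace noise we have shown near-optimality only for $\beta\le1/K$.

## Appendix

## A. Proof of Proposition 1

*Part 1.* The binary tree algorithm splits the remaining candidates into two halves and queries half the difference between their minimum losses. It keeps the half favoured by the noisy answer. There are at most $h=\lceil\log_2K\rceil$ steps, each with precision $w=\mu h^{-1/p}$. A step increases the smallest remaining loss by at most $2|Z_t|/w$, so the error is at most $2h^{1/p}\mu^{-1}\sum_{t\le h}|Z_t|$.

For $p=2$, Gaussian concentration bounds the sum by $h+\sqrt{2hB}$ with probability at least $1-\beta$. For $p=1$, the identity $\mathbb Ee^{|Z_t|/2}=2$ gives the bound $2h+2B$ with the same probability. When $B\ge L$, both bounds are $O(h^{1-1/p}B^{1/p})$.

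*Part 2.* Theorem 5 of Leeman and Manurangsi (2026, arXiv version) gives an algorithm of type $2$ with budget $\mu_0$ and expected error $O(L(\log L)^{11}/\mu_0)$. Run $J=\lceil\log_2(2/\beta)\rceil$ independent copies with $\mu_0=\mu/\sqrt{2J}$. Except with probability $\beta/2$, at least one has error at most twice this bound.

Query the loss of each of the $J$ outputs with precision $\mu_0$, and return the output with the smallest answer. The total budget is $\mu$. Except with probability $\beta/2$, this last stage adds at most $2\sqrt{2\log(4J/\beta)}/\mu_0=O(B/\mu)$ to the error. The claim follows because $B\le L$. ∎

## B. Proofs of the Auxiliary Results for Theorem 1

### B.1. Proof of Lemma 4.1

Put $f(S)=q(x^S)$. For a function $h$ on subsets of $[n]$, let $\partial_ih(S)=h(S\cup\{i\})-h(S\setminus\{i\})$ and $\partial_V=\prod_{i\in V}\partial_i$. By (2), $\|\partial_if\|_2\le\|\partial_if\|_p\le1$ everywhere.

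Parseval's identity for the $\lambda$-biased cube (O'Donnell, 2014, Chapter 8), applied to each coordinate of $h$, states that
$$
\mathbb E\|h(S)\|_2^2=\sum_{V\subseteq[n]}(\lambda(1-\lambda))^{|V|}\,\|\mathbb E\,\partial_Vh(S)\|_2^2. \tag{15}
$$

*Proof of (9).* For $p=2$, the Efron–Stein inequality gives
$$
\mathbb E\|f-\mathbb Ef\|_2^2\le\lambda(1-\lambda)\sum_i\mathbb E\|\partial_if\|_2^2\le k.
$$
For $p=1$, let $S'$ be an independent copy of $S$. Then
$$
\mathbb E\|f-\mathbb Ef\|_1\le\mathbb E\|f(S)-f(S')\|_1\le\mathbb E|S\triangle S'|\le2k.
$$

*Proof of (10).* We have $\bar q(x^U)=\mathbb Ef(S\cup U)$. The sum $\sum_{U\subseteq R}(-1)^{|U|}f(S\cup U)$ vanishes if $S$ meets $R$, and otherwise equals $(-1)^r\partial_Rf(S)$. Since $\partial_Rf(S)$ depends only on $S\setminus R$,
$$
\nabla_R\bar q(x)=(-1)^r(1-\lambda)^r\,\mathbb E\,\partial_Rf(S). \tag{16}
$$

Apply (15) to $h=\partial_if$, keep only the sets $V\not\ni i$ of size $r-1$, and sum over $i$. Each $r$-element set arises $r$ times as $V\cup\{i\}$, so
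$$
r\,(\lambda(1-\lambda))^{r-1}\sum_{|R|=r}\|\mathbb E\,\partial_Rf(S)\|_2^2\le n.
$$
Using (16), $r\binom nr=n\binom{n-1}{r-1}$ and $\binom{n-1}{r-1}\ge(n/r)^{r-1}$, we obtain
$$
\mathbb E_R\|\nabla_R\bar q(x)\|_2^2\le\frac1{\binom{n-1}{r-1}\lambda^{r-1}}\le\Big(\frac r{n\lambda}\Big)^{r-1}=256^{-(r-1)}.\qquad∎
$$

### B.2. Proof of Lemma 4.2

Set
$$
M=4^r,\qquad\gamma=\frac{4^{-r}}8,\qquad H=1+\frac{rM\mu}{\gamma},\qquad\theta=\frac{\gamma}{2048\,r^3H^4M^4(\mu^2+1)}.
$$
Each of $M$, $1/\gamma$, $H$ and $1/\theta$ is at most $2^{O(r)}$. Fix $z$. The players draw the algorithm's seed publicly.

*Reduction to Gaussian noise.* After $q_t$ and $w_t$ are chosen, draw a public diagonal matrix $\Gamma_t$. For $p=2$ it is the identity. For $p=1$ its diagonal entries are independent copies of $\Gamma=(2E)^{-1/2}$, where $E$ is exponential with mean one.

If $\xi_t$ is a standard Gaussian vector, then $\Gamma_t^{-1}\xi_t$ has the law of $Z_t$. For $p=1$ this holds because each coordinate has characteristic function $\mathbb Ee^{-Es^2}=1/(1+s^2)$. We may therefore generate the answer as
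$$
A_t=g_0(q_t)+(w_t\Gamma_t)^{-1}\Big(\sum_{j=1}^rv_{t,j}+\xi_t\Big),\qquad v_{t,j}=w_t\Gamma_t\,g_j(q_t;z). \tag{17}
$$
Given the history, player $j$ knows $v_{t,j}$.

*Clipping.* Replace $v_{t,j}$ in (17) by its projection $\tilde v_{t,j}$ onto the centred Euclidean ball of radius $w_tHM$. For $p=2$ this changes nothing.

For $p=1$, we have $\mathbb P(\Gamma>s)\le1/(2s^2)$, and so $\mathbb E(\Gamma-H)_+\le1/(2H)$. The quantity $\|v_{t,j}\|_1/(w_tM)$ is a convex combination of zero and the diagonal entries of $\Gamma_t$, with weights fixed before $\Gamma_t$ is drawn. By convexity, conditionally on the earlier history,
$$
\mathbb E\|v_{t,j}-\tilde v_{t,j}\|_2\le\mathbb E\big(\|v_{t,j}\|_1-w_tHM\big)_+\le\frac{w_tM}{2H}.
$$
Two Gaussian laws with identity covariance differ in total variation by at most half the distance between their means. Couple the clipped and unclipped processes step by step. As $\sum_tw_t\le\mu$, they disagree with probability at most $rM\mu/(4H)\le\gamma/4$. It remains to simulate the clipped process.

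*Division into blocks.* Divide step $t$ into $m_t=\lceil w_t^2/\theta\rceil$ substeps. A substep $s$ of step $t$ generates $r$ vectors
$$
V_{s,j}=u_{s,j}+\xi_{s,j},\qquad u_{s,j}=\sqrt{r/m_t}\;\tilde v_{t,j},\qquad j\in[r],
$$
with independent standard Gaussian $\xi_{s,j}$. The sum of all $rm_t$ vectors from step $t$, divided by $\sqrt{rm_t}$, has the law of $\sum_j\tilde v_{t,j}+\xi_t$. These vectors therefore determine an answer with the required law.

Give each such substep the public weight $w_t^2/m_t\le\theta$. Group consecutive substeps into blocks, ending a block as soon as its total weight reaches $\theta$ or the algorithm stops. Every block has weight at most $2\theta$, and there are at most $J=\mu^2/\theta+1$ blocks. Within a block, for each player $j$,
$$
\sum_s\|u_{s,j}\|_2^2\le\kappa:=2\theta rH^2M^2\le\tfrac14. \tag{18}
$$

*Sampling one block.* Fix any history before a block. Let $\nu$ be the law of the block's contents, namely its newly drawn matrices $\Gamma_t$ and its vectors $V_{s,j}$. Let $\nu_0$ be the law obtained by setting all means $u_{s,j}$ to zero, while still computing answers and later queries by the same rules. The law $\nu_0$ does not depend on $z$, so the players can sample it with public randomness. Multiplying conditional densities gives
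$$
\frac{d\nu}{d\nu_0}=\prod_{j=1}^r\Lambda_j,\qquad\Lambda_j=\exp\Big(\sum_s\langle u_{s,j},V_{s,j}\rangle-\tfrac12\sum_s\|u_{s,j}\|_2^2\Big).
$$
Player $j$ can evaluate $\Lambda_j$ on any proposed block.

Under $\nu$, we have $\log\Lambda_j=\sum_s\langle u_{s,j},\xi_{s,j}\rangle+\frac12\sum_s\|u_{s,j}\|_2^2$. The first sum has conditionally centred Gaussian increments, with total conditional variance at most $\kappa$ by (18). Since $\log2-\kappa/2\ge1/2$, the exponential martingale bound yields
$$
\eta:=\nu\Big(\max_j\Lambda_j>2\Big)\le re^{-1/(8\kappa)}\le128\,r\kappa^2\le\frac{\gamma}{4J}. \tag{19}
$$
The last inequality follows from $J\le(\mu^2+1)/\theta$ and the choice of $\theta$.

The players repeatedly draw a block from $\nu_0$. Player $j$ broadcasts an independent bit that equals one with probability $\min\{1,\Lambda_j/2\}$. They accept the block if all $r$ bits equal one.

An accepted block has law proportional to the measure $\nu'$ given by $d\nu'=\prod_j\min\{2,\Lambda_j\}\,d\nu_0$. We have $\nu'\le\nu$, with equality on $\{\max_j\Lambda_j\le2\}$, so the mass of $\nu'$ lies in $[1-\eta,1]$. Consequently, the law of an accepted block is within total variation distance $\eta$ of $\nu$. Each proposal is accepted with probability at least $2^{-r}(1-\eta)\ge2^{-r-1}$.

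*Total error and cost.* By (19), sampling all blocks in this way adds at most $\gamma/4$ to the total variation error. The expected number of bits is at most $r2^{r+1}J$. Stop with a fixed transcript if the number of bits would exceed $r2^{r+3}J/\gamma$. By Markov's inequality this adds at most another $\gamma/4$.

The total error is less than $\gamma$. The cost is at most $r2^{r+3}J/\gamma\le2^{br}$ for an absolute integer $b\ge2$. ∎

### B.3. Proof of Lemma 4.3

Suppose that a protocol $\Pi$ of cost at most $2^{br}$ succeeds with probability at least $4^{-r}/8$. We use it to decide whether an arbitrary $r\times N$ matrix has an all-ones column. One trial has four stages.

*Isolation.* The players publicly choose $h$ uniformly from $\{0,\dots,\log_2N\}$. They keep each column independently with probability $2^{-h}$ and replace the others by zero columns. Call the resulting matrix $u$.

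Suppose that the input has $a\ge1$ all-ones columns. For the value of $h$ with $2^{h-1}<a\le2^h$, exactly one is kept with probability $a2^{-h}(1-2^{-h})^{a-1}\ge1/(2e)$. Thus $u$ has exactly one all-ones column with probability at least $1/(6(\log_2N+1))$.

*Counting the patterns.* For $v\in\{0,1\}^r$, let $n_v$ be the number of columns of $u$ equal to $v$. Player $j$ knows $n_v+n_{v'}$ for each pair $v,v'$ that differ only in coordinate $j$, and broadcasts these sums. In total this takes at most $r2^{r-1}(\log_2N+1)$ bits.

The cube $\{0,1\}^r$ is connected, so these sums and the value of $n_{\mathbf 1}$ determine every $n_v$. The players compute the counts on the assumption that $n_{\mathbf 1}=1$. If the result is not a valid list of counts, or if the next stage cannot be carried out, they abandon the trial.

*Replication and padding.* Let $\pi_v=\delta^{|v|}(1-\delta)^{r-|v|}$, where $|v|$ is the number of ones in $v$. The players publicly draw $(K_v)_v$ from the multinomial distribution with $K$ trials and probabilities $(\pi_v)_v$. Let $\mathcal G$ be the event that $|K_v-K\pi_v|\le K\pi_v/2$ for all $v$. Since $K\pi_v\ge K\delta^r\ge\delta^{-r}$, Chebyshev's inequality gives
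$$
\mathbb P(\mathcal G^c)\le4(2\delta)^r\le\tfrac1{16}\,4^{-r}.
$$
For $v\ne\mathbf 1$ we have $\pi_v/\pi_{\mathbf 1}\ge(1-\delta)/\delta=4N$. On $\mathcal G$, it follows that
$$
K_v\ge2NK\pi_{\mathbf 1}\ge NK_{\mathbf 1}\ge n_vK_{\mathbf 1}.
$$

On this event the players form a matrix $z$ from $K_{\mathbf 1}$ copies of every column of $u$, together with $K_v-n_vK_{\mathbf 1}$ public columns equal to $v$ for each $v\ne\mathbf 1$. They then apply a public uniformly random permutation to the columns. Each player can construct their view of $z$ without further communication.

Suppose that $n_{\mathbf 1}=1$. Then $z$ is a uniformly random arrangement of $K$ columns with pattern counts $(K_v)_v$. Conditionally on these counts, it has exactly the law of a matrix with independent Bernoulli($\delta$) entries. Moreover, every all-ones column of $z$ is a copy of the all-ones column of $u$.

*Search and verification.* The players run $\Pi$ on $z$. If it returns a copy of a column of $u$, they check with two bits whether that column is all ones: player $1$ checks rows $2,\dots,r$ and player $2$ checks row $1$. They accept if the check succeeds.

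A trial never accepts an input without an all-ones column. When $n_{\mathbf 1}=1$, it accepts with probability at least $4^{-r}/8-\mathbb P(\mathcal G^c)\ge4^{-r}/16$. Hence $192\cdot4^r(\log_2N+1)$ independent trials decide the problem with error probability at most $e^{-2}<1/3$.

With constants depending only on $b$, each trial costs $O(2^{br})$ bits, and the total cost is $O(r2^{(b+2)r})$. Fact 2.2 requires at least
$$
\frac{c_0\sqrt N}{r2^r}=\frac{c_0\,2^{(b+4)r}}{r}
$$
bits. These bounds are incompatible for large $r$, so $\Pi$ cannot exist. ∎
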